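# How Many Agents Must Persist? Collaborative Bandits with Residents and Visitors

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategic agents who share a Bayesian bandit can learn as fast as a cooperative team if all of them stay for the whole horizon. If each acts only once, they may never learn. We ask how many of them have to stay.

In our model $m$ agents act at each of $T$ time steps. Of these, $p$ persist and the others are replaced after every step. There are $K$ independent arms, and information is the only incentive. For every $2\le p\le m$, the best equilibrium regret per agent, in the worst case over priors, is

$$\sqrt{KT/m_{\rm eff}},\qquad m_{\rm eff}=\min\{m,\sqrt{Kpm}\},$$

up to logarithmic factors and an additive $\tilde O(K)$. Thus a $1/K$ fraction of persistent agents suffices for the cooperative rate, and a substantially smaller fraction does not. The upper bound holds in an exact Nash equilibrium. The lower bound holds for every mechanism, even if the persistent agents are altruists.

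## 1 Introduction

When $m$ agents pool their observations of one multi-armed bandit, the regret of each falls from order $\sqrt{KT}$ to order $\sqrt{KT/m}$. Whether selfish agents can realize this gain without payments depends on how long they stay.

In incentivized exploration, each agent acts once, after hearing from a principal who has seen the past [6, 7, 9]. Regret bounds there contain factors that depend on the prior. This is unavoidable, since for some priors a possibly optimal arm is never tried. Barnea, Schlisselberg and Mansour [2] study the opposite extreme, in which all agents stay for the whole horizon. Their mechanism CAOS cuts off anyone who refuses to explore, and it attains regret $\tilde O(\sqrt{KT/m}+K)$ for every prior.

Many populations lie in between. A navigation service, for example, has both commuters and one-time users. We call the $p$ persistent agents *residents* and the others *visitors*. Running CAOS among the residents and showing their data to the visitors gives regret $\tilde O(\sqrt{KT/p}+K)$. A visitor cannot be threatened with exclusion, so it is not evident that visitors can improve this worst-case bound at all.

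**Our Contributions.** We determine how much they improve it.

- **Mechanism.** We introduce SAOS (Seeding and Amplification with Optimistic Stopping), which applies to every independent prior and every $p\ge2$.
  - **Equilibrium.** Following SAOS is an exact Nash equilibrium for residents and visitors (Theorem 3.2).
  - **Regret guarantee.** The regret is $\tilde O(\sqrt{KT/m_{\rm eff}}+K)$, with no dependence on the prior (Theorem 4.1).
- **Lower bound.** For some prior, every equilibrium of every mechanism has average regret $\Omega(\sqrt{KT/m_{\rm eff}})$ (Theorem 4.2).

The following heuristic explains the rate. Suppose the gaps have size $\delta$, too small for the residents to detect. Their $pT$ samples still overturn the prior ranking with probability about $\exp(-1/(pT\delta^2))$. This rare event gives visitors a reason to follow an equally rare recommendation. The visitors' own samples then let the principal double the probability of exploration every $K/(m\delta^2)$ steps. About $1/(pT\delta^2)$ doublings are needed, and they fit in the horizon when $\delta^4\gtrsim K/(pmT^2)$. At this threshold, the regret $T\delta$ equals $\sqrt T\,(K/(pm))^{1/4}$.

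The main obstacle is that residents see their own rewards. They might quit on exactly the rare histories that the mechanism needs. We show that on enough of these histories, a resident quits only if her own subsequent play produces the required evidence.

### 1.1 Related Work

From CAOS [2] we take verifiable observations, the rule that actions are checked before rewards are shared, and optimistic stopping. Unlike [2], our upper bound assumes independent arms and a principal who can commit. Both assumptions are standard in incentivized exploration.

Kremer, Mansour and Perry [6] and Mansour, Slivkins and Syrgkanis [7] hide exploration among exploiting recommendations. Sellke and Slivkins [9] show that the exploration probability can grow exponentially, and they characterize the arms that one-time agents can be made to try. Our amplification step uses their compounding idea. Our bound also covers priors that fail their explorability condition.

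The closest work in spirit is that of Che and Hörner [4]. In their model of a single product, the recommender's own research or naive users seed the incentives of later users. Here the seed must come from strategic agents, and our object is the worst-case regret with many arms. Banihashem, Collina and Slivkins [3] study another intermediate model, in which successive agents each control one episode.

We also borrow a threshold from prophet inequalities [8] and a buffering argument from learning with delayed feedback [5].

## 2 Problem Formulation

**Bayesian Multi-Armed Bandit.** There are $K\ge2$ arms and $T\ge2$ time steps. Arm $a$ has a reward distribution $\theta_a$ with mean $\mu_a$, supported on a fixed finite subset of $[0,1]$. No constant depends on this subset. The $\theta_a$ are independent under a commonly known prior $Q$. Given them, all rewards are independent.

There are $m$ *seats*. Residents occupy $p$ of them throughout, and each other seat receives a new visitor at every step. With $\mu^\star=\max_a\mu_a$, the regret of seat $i$ is

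$$\operatorname{Regret}_i=\mathbb E\sum_{t=1}^T(\mu^\star-\mu_{a_i^t}).$$

**Interaction Protocol.** A principal, who pulls no arms and makes no payments, commits to a *mechanism*, meaning a randomized rule for sending messages. At each step:

1. The principal sends a private message to each agent.
2. Each agent pulls an arm and privately observes her reward.
3. Each agent may disclose her arm and reward to the principal, and may send messages to other agents.

Disclosure is free and verifiable. Visitors know the mechanism and the current time.

**Equilibria.** Each agent maximizes the expected sum of her own rewards. A strategy profile is a Nash equilibrium if no resident or visitor gains by changing her strategy alone.

**Algorithms.** Posteriors formed from adaptively chosen pulls remain product distributions. For such a posterior $P$, let

$$\Phi(P)=\max_a\mathbb E_P\mu_a,\qquad \Gamma(P)=\mathbb E_P\mu^\star-\Phi(P).$$

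The *leader* is the first arm attaining $\Phi(P)$. If an arm $b$ is determined by data whose posterior is $P'$, then

$$\mathbb E\mu_b\le\mathbb E\,\Phi(P').\tag{1}$$

In particular, more data cannot increase $\Gamma$ in expectation.

We write $V_h(P)$ for the optimal expected reward of a lone agent with $h$ steps left, and $\mathtt B$ for a deterministic policy attaining it. Finally, put

$$\varepsilon=(KT)^{-4},\qquad L=\ln(1/\varepsilon),\qquad \kappa=\frac K{m_{\rm eff}}=\max\Big\{\frac Km,\sqrt{\frac K{pm}}\Big\}.$$

## 3 The SAOS Mechanism

Throughout this section $p\ge2$.

### 3.1 The SAOS protocol

The residents act as one *team*. At each step the principal names one arm for all of them. It shares their pooled rewards only after checking that everyone obeyed and disclosed. After any violation, it never writes to a resident again.

The team may also *stop*. Each resident then plays $\mathtt B$ from the team's posterior, using only her own further rewards. She keeps disclosing and receives no more messages.

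The *record* consists of the residents' instructions and pulls, together with the visitors' survey and test pulls defined below. Other pulls by visitors are discarded. To *publish* is to send the record to the team, unless it has stopped, and to all later visitors.

A visitor may also be asked to pull an arm. Her prescribed strategy is to comply and disclose. If she is not asked, she pulls an arm of highest conditional mean. Agents send no messages to one another.

If $m<4p$, the principal simply publishes after every step. Otherwise let $k=\lfloor(m-p-1)/2\rfloor$, so that $k\ge m/4$. Time is then divided into stages $j=0,1,\dots$ with accuracies $\delta_j=(1-1/576)^j$. A stage of accuracy $\delta$ uses the following parameters.

| Parameter | Value | Purpose |
|---|---|---|
| $N$ | least power of two that is at least $L/\delta^2$ | samples per arm |
| $\ell$ | $\lceil KN/k\rceil+\log_2N+1$ | duration of the tests |
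| $n$ | $\lceil4L/\delta+\kappa/\delta^2\rceil$ | duration of the residents' job |
| $\tau$ | $4(n+\lceil K/\delta\rceil)$ | window for observing lone play |
| $I$ | $\lceil6L+32L^2/(pn\delta^2)\rceil$ | number of doublings |
| $H$ | $\lceil CL^3(\kappa/\delta^2+K/\delta)\rceil$ | duration of the stage |

Here $C\ge1$ is an absolute constant, large enough for the steps below to fit (Lemma C.2). The principal runs all stages that end by time $T/2$. Afterwards it publishes at every step.

> **Algorithm 1: one stage of SAOS**
>
> 1. **Survey.** While the published leader has not been surveyed in this stage, ask visitors for $N$ pulls of it, over $\lceil N/k\rceil$ steps, and publish. Let $P$ be the final posterior. Rename its leader arm $1$, and write $\Phi=\Phi(P)$ and $g_a=\mu_a-\Phi$.
> 2. **Offer.** Compute the threshold $x$ and the set $S$ of Section 3.2. Make the team an offer if it has not stopped and
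> $$x\ge288\delta,\qquad V_\tau(P)<\tau(\Phi+x/144).\tag{2}$$
> Publish its answer. If no offer is accepted, go to line 5.
> 3. **Seed.** Run the job, allowing $n+\tau$ steps.
> 4. **Amplify.** Run the amplification for $(I+2)\ell$ steps, even if the team has stopped since accepting.
> 5. **Publish** when $H$ steps of the stage have passed.

### 3.2 The procedures

**The test.** To test an arm $a\ne1$, collect $N$ fresh rewards in batches of sizes $1,1,2,4,\dots,N/2$. Abandon the test after the first batch during which the running sum of $r-\Phi$ falls below $-L/\delta$. Put $\hat g_a=-1$ if the test is abandoned. Otherwise let $\hat g_a$ be the average of $r-\Phi$.

Before any test is run, use $P$ to compute the unique $x\in[0,1]$ with

$$x=\sum_{a\ne1}\mathbb E_P(\hat g_a-x)_+ .$$

Arm $a$ *passes* if $\hat g_a\ge x$. Build $S$ by scanning $a=2,\dots,K$. Let $w_a$ be the probability that no arm already in $S$ passes, and add $a$ if

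$$w_a\,\mathbb E_P[\hat g_a\mathbf 1\{a\text{ passes}\}]\ge x/(2K).$$

The *winner* is the first arm of $S$ that passes, if there is one.

**The job.** The principal draws $a$ uniformly from $S$ and tells only the residents. The team pulls $a$ repeatedly. Let $\bar g_s$ be its posterior mean of $g_a$ after $s$ steps, and let $c_s=\sum_{u<s}(2\delta-\bar g_u)$. The job ends at the first $s$ at which one of the following occurs, checked in this order.

- *Success:* $\bar g_s\ge\delta$. Arm $a$ is then *seeded*.
- *Exhaustion:* $c_s\ge\delta n$. No arm is seeded.
- *The team stops.* The principal draws $u$ uniformly from $\{0,\dots,\tau-1\}$. Arm $a$ is seeded if it maximizes resident 1's posterior mean after $u$ steps of lone play.

Each step adds more than $\delta$ to $c_s$, so the job takes at most $n$ steps.

**The amplification.** There are $I+2$ blocks of $\ell$ steps, numbered $0,\dots,I+1$. The principal secretly draws a starting block with

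$$\Pr[\text{starting block}\le i]=2^{i-I}\qquad(0\le i\le I),$$

and a uniform starting step within it. From that step it tests all arms of $S$ on a fixed timetable, with at most $k$ pulls per step. The timetable finishes each batch for all arms before beginning the next, and slots of abandoned tests stay empty. It takes at most $\ell$ steps.

At every step a fresh, secret, uniform permutation gives the visitors their roles.

- One visitor is asked to pull the seeded arm, if there is one.
- $k$ visitors are available for the timetable.
- $k$ visitors are asked to pull the winner, if there is one and $\ell$ steps have passed since the start.

A visitor sees only the published record and the arm requested of her.

**The team's decisions.** Assume optimistically that visitors always comply. The team then faces a finite decision problem. It accepts or declines each offer, and at each step it either stops or chooses a common arm. During a job that arm must be $a$. At all other times it is unrestricted.

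Backward induction gives a deterministic policy that maximizes a resident's expected remaining reward at every history. The principal makes the team's decisions by this policy. It plays the role of the OER recursion of [2].

### 3.3 SAOS is a Nash equilibrium

The following lemma justifies the optimistic assumption.

**Lemma 3.1.** *Condition on any record at which an offer is accepted. For all $a\in S$ and $b\ne a$,*

$$\mathbb E[(\mu_a-\mu_b)\mathbf 1\{a\text{ is seeded}\}]\ge2^{-I}/\varepsilon .$$

**Proof sketch.** A change of measure shows that, with sufficient probability, the job either succeeds or is stopped while the tests are still valuable. In the second case the team had an alternative. It could finish the job, simulate the start of $\mathtt B$ at double speed, and spend the saved time exploiting the tests. Since it preferred to stop, $\mathtt B$ must earn well above $\Phi$ in its first $\tau$ steps. By (2), the other arms cannot account for this. Hence $\mathtt B$ must find evidence in favor of $a$. The full proof is in Appendix A.1. ∎

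**Theorem 3.2.** *The profile in which all agents follow SAOS is a Nash equilibrium.*

**Proof sketch.** A deviating resident is left alone, and the team could always have chosen that outcome by stopping. A visitor does not know her role. In the first two blocks, the chance that she holds the seed outweighs the chance that she is testing. In later blocks, the chance that she holds the winner does. The full proof is in Appendix A.2. ∎

## 4 Regret Guarantees

### 4.1 Upper bound

**Theorem 4.1.** *Let $2\le p\le m$. For every independent prior and every seat $i$, SAOS gives*

$$\operatorname{Regret}_i=O\Big(L^{3/2}\sqrt{KT/m_{\rm eff}}+KL^4\Big).$$

**Proof sketch.** The team has a policy under which each stage removes a constant fraction of $\Gamma$, up to an error $O(\delta)$. Stage $j$ then costs $O(H_j\delta_j)$, and the optimal team policy has no larger total regret. Visitors see the residents' data at most one stage late, which costs them a constant factor. The full proof is in Appendix B.1. ∎

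### 4.2 Lower bound

**Theorem 4.2.** *Let $1\le p\le m$ and $T\ge K$. There is an independent prior over Bernoulli arms with the following property. For every mechanism, and every profile in which the visitors best respond,*

$$\frac1m\sum_{i=1}^m\operatorname{Regret}_i\ge\frac1{8000}\sqrt{KT/m_{\rm eff}}.$$

**Proof sketch.** Take one safe arm and $K-1$ risky arms, each good with probability about $1/K$. The probability that a visitor pulls a risky arm is bounded in terms of the probability that strong evidence for it already exists. The residents alone produce such evidence with exponentially small probability. The visitors' contribution is bounded by their expected number of earlier pulls. A discrete Grönwall inequality then limits the growth of exploration. The full proof is in Appendix B.2. ∎

### 4.3 Examples

Assume $T\ge Km$, so that the additive term can be absorbed.

**Two arms and two residents.** The optimal regret is $\tilde\Theta(\sqrt T/m^{1/4})$. The residents alone have worst-case regret of order $\sqrt T$, and the visitors alone have worst-case regret of order $T$.

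**Many arms.** If $p\ge\max\{2,m/K\}$, the regret is $\tilde\Theta(\sqrt{KT/m})$, as if everyone persisted. In particular, two residents suffice when $m\le2K$. For $2\le p<m/K$, the regret exceeds the cooperative rate by a factor $\tilde\Theta((m/(Kp))^{1/4})$.

## 5 Discussion and Future Work

Residents and visitors are complements. Residents start exploration that no visitor would undertake, and visitors expand it beyond what the residents could supply. Below the threshold $p=m/K$, the rate depends on the population only through the product $pm$.

The upper bound leaves three cases open: a single resident, correlated arms, and communication without a committed principal. The proof uses a second resident for the double-speed simulation. SAOS also requires exact knowledge of the prior and solves a large dynamic program, and we make no claim of computational efficiency.

## A The SAOS Mechanism and Equilibria

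In every stage that is run, $1/\delta\le H\le T$. Since $KT\ge4$, it follows that

$$\varepsilon\le\delta/(64K),\qquad 8L/\delta\le1/\varepsilon.\tag{3}$$

For $a\in S$ define

$$e_a=\mathbb E_P[g_a\mathbf 1\{a\text{ passes}\}],\qquad G_a=w_ae_a,\qquad G=\sum_{a\in S}G_a.$$

By independence, $G_a=\mathbb E_P[g_a\mathbf 1\{a\text{ wins}\}]$. Lemma C.1 shows that when $x\ge288\delta$,

$$e_a\ge G_a\ge72\delta/K,\qquad G\ge x/4.\tag{4}$$

### A.1 The seed

Condition on an accepted offer and on the job arm $a$. Let $\sigma\le n$ be the number of job steps, and let $\mathbb E_\sigma$ denote expectation given the team's history when the job ends.

Put $\psi=g_a\Pr[a\text{ passes}\mid\theta_a]$, so that $\mathbb E\psi=e_a$, and put $\varphi=\psi\mathbf 1\{g_a\ge2\delta\}$. If $g_a<2\delta$, passing requires $\hat g_a>g_a+\delta$. Lemma C.1(i) therefore gives $|\psi-\varphi|\le\varepsilon$. By (3) and (4), $\mathbb E\varphi\ge e_a-\varepsilon\ge\varepsilon$. Hence

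$$f=\varphi/\mathbb E\varphi$$

is a function of $\theta_a$ with mean $1$ and $0\le f\le1/\varepsilon$. It vanishes unless $g_a\ge2\delta$.

**Lemma A.1.** *Suppose the team stops during the job. For every $b\ne a$, the quantity $\mathbb E_\sigma[(\mu_a-\mu_b)\mathbf 1\{a\text{ is seeded}\}]$ is nonnegative. It is at least $\delta$ if $\mathbb E_\sigma f\ge1/4$.*

*Proof.* At this history all arms other than $a$ still have their distribution under $P$. Let $\mu_b^u$ be resident 1's posterior mean of arm $b$ after $u$ steps of $\mathtt B$, and set

$$D=\frac1\tau\sum_{u=0}^{\tau-1}\mathbb E_\sigma\Big(\mu_a^u-\max_{b\ne a}\mu_b^u\Big)_+ .$$

By the seeding rule, the quantity in the lemma is at least $D\ge0$. Assume $\mathbb E_\sigma f\ge1/4$. We show $D\ge\delta$ in three steps.

*Step 1: the tests are still valuable.* Consider two ways to choose an arm from the test results.

The first takes the first passing arm of $S\setminus\{a\}$, or arm $1$ if there is none. Removing $a$ can only raise the probability of reaching each other arm, and $e_b\ge0$ on $S$. So this choice has mean at least $\Phi+G-G_a$.

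The second takes $a$ if it passes, and arm $1$ otherwise. Its mean exceeds $\Phi$ by

$$\mathbb E_\sigma\psi\ge(e_a-\varepsilon)/4-\varepsilon\ge e_a/8\ge G_a/8.$$

The better of the two has mean $\Phi+y$, where $y\ge G/9\ge x/36$.

*Step 2: $\mathtt B$ earns well early.* Let $h$ steps remain. Let $V$ be the value of stopping, and let $X$ be the expected reward of $\mathtt B$ in its first $\tau$ steps. Instead of stopping, the team could decline all later offers and do the following.

1. For $n$ steps, finish the job and then pull arm $1$. The job always ends with $c_s\le\delta n+2$, so this earns at least $n\Phi-\delta n-2$ in expectation.
2. For $\tau/2+K$ steps, simulate the first $\tau$ steps of $\mathtt B$ on fresh samples. Keep a buffer for each arm. When $\mathtt B$ requests an arm whose buffer is empty, pull it and store two residents' rewards. If $\mathtt B$ requests arm $b$ a total of $N_b$ times, the team pulls it $\lceil N_b/2\rceil$ times. These pulls fit in the allotted time and earn at least $X/2$. Fill any remaining steps arbitrarily.
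3. Simulate the other $h-\tau$ steps of $\mathtt B$ at normal speed, earning $V-X$.
4. In the last $\tau/2-K-n$ steps, pull the arm chosen in Step 1. These steps come after time $T/2$, so the tests have been published.

The durations add up to $h$. Since stopping is optimal,

$$V\ge n\Phi-\delta n-2+V-X/2+(\tau/2-K-n)(\Phi+y).$$

We have $\Phi\le1$, $\tau/2-K-n\ge\tau/4$ and $2(K+\delta n+2)\le\delta\tau$. Rearranging gives

$$X/\tau\ge\Phi+y/2-\delta.\tag{5}$$

*Step 3: the gain comes from arm $a$.* In the first $\tau$ steps of $\mathtt B$, replace each pull of $a$ by a pull of the other arm with the highest posterior mean. Leave the observations of $\mathtt B$ unchanged. The new sequence of arms has expected reward at least $X-\tau D$.

A lone agent with prior $P$ can earn the same amount. She draws a fictitious $\theta_a$ from the team's posterior and feeds $\mathtt B$ fictitious rewards for arm $a$. She ignores the rewards of the replacement pulls. By independence, her sequence of arms has the same joint law with $(\theta_b)_{b\ne a}$ as the new sequence.

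Thus $X-\tau D\le V_\tau(P)$. Combining this with (2) and (5),

$$D\ge x/72-\delta-x/144\ge\delta.\qquad∎$$

**Proof of Lemma 3.1.** Continue to condition on the job arm $a$. Let $z_s\in[-1,1]$ be the average of the $p$ rewards in job step $s+1$, minus $\Phi+\bar g_s$. With $\eta=4L/(\delta n)\le1$, define

$$M=\prod_{s<\sigma}(1+\eta z_s),\qquad A=\prod_{s<\sigma}\big(1+\eta(g_a-\bar g_s)\big),\qquad Z=fM/A,$$

where $Z=0$ if $f=0$. The variable $M$ is a stopped nonnegative martingale for the team's history, so $\mathbb EM=1$.

When $f>0$ we have $g_a\ge2\delta$, and $\bar g_s<\delta$ for $s<\sigma$. Every factor of $A$ is then at least $1$. Since $1+z\ge e^{z/2}$ on $[0,2]$, we also have $A\ge e^{\eta c_\sigma/2}$.

Given such a $\theta_a$ and the past, each factor of $M/A$ has mean $1$ and second moment at most $1+\eta^2/p$. Also $\mathbb Ef^2\le1/\varepsilon$. Therefore

$$\mathbb EZ=1,\qquad \mathbb EZ^2\le\varepsilon^{-1}e^{n\eta^2/p}.$$

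Two events carry little weight under $Z$:

$$\mathbb E[Z\mathbf 1\{\text{exhaustion}\}]\le\varepsilon^{-1}e^{-\eta\delta n/2}\,\mathbb EM=\varepsilon\le\tfrac14,$$

$$\mathbb E[Z\mathbf 1\{\mathbb E_\sigma f<\tfrac14\}]\le\mathbb E\big[M\,(\mathbb E_\sigma f)\,\mathbf 1\{\mathbb E_\sigma f<\tfrac14\}\big]\le\tfrac14 .$$

Let $\mathcal E$ be the event that neither occurs. Then $\mathbb E[Z\mathbf 1_{\mathcal E}]\ge1/2$, and Cauchy–Schwarz gives

$$\Pr[\mathcal E]\ge\frac\varepsilon4\,e^{-16L^2/(pn\delta^2)}.$$

Now consider $\mathbb E_\sigma[(\mu_a-\mu_b)\mathbf 1\{a\text{ is seeded}\}]$. It is at least $\delta$ after success and equals $0$ after exhaustion. With Lemma A.1, it is therefore always nonnegative and is at least $\delta$ on $\mathcal E$.

Arm $a$ is the job arm with probability at least $1/K$. By (3) and the choice of $I$, the expectation in Lemma 3.1 is at least

$$\frac{\delta\varepsilon}{4K}e^{-16L^2/(pn\delta^2)}\ge\varepsilon^{-1}e^{-3L-16L^2/(pn\delta^2)}\ge\varepsilon^{-1}e^{-I/2}\ge2^{-I}/\varepsilon.\qquad∎$$

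### A.2 Nash equilibrium

**Proof of Theorem 3.2.** *Residents.* Suppose everyone else complies. Until the team stops, a compliant resident knows exactly the team's history. Her continuation value is the team's optimal value, which is at least the value of $\mathtt B$.

If she pulls a wrong arm, she receives nothing further, and so earns at most the value of $\mathtt B$. If she pulls the right arm and withholds, she continues alone with her own new reward. Disclosing would give her at least the value of $\mathtt B$ with all $p$ new rewards, which is no smaller in expectation. After the team stops she is alone, and $\mathtt B$ is optimal. Messages to other agents are ignored.

*Visitors.* Only her choice of arm affects a visitor's payoff. An unasked visitor best responds by definition. In a survey, the request is determined by the published record and names its leader.

It remains to consider a step in block $i$ of an amplification. Condition on the published record, and let $R_a$ be the number of visitors asked to pull $a\in S$. Since roles are uniformly permuted, each visitor is willing to comply provided that

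$$\mathbb E[(\mu_a-\mu_b)R_a]\ge0\quad\text{for all }a\in S,\ b\ne a.\tag{6}$$

We bound the contributions of the three roles to (6).

*Tests.* The test requests for $a$ depend only on the starting step and on test rewards of $a$. They are independent of $\mu_b$, and $\mathbb E\mu_b\le\Phi$. Every starting step up to the present has probability at most $2^{i-I}/\ell$. Summing over positions in the timetable and using Lemma C.1(ii), the contribution is at least

$$-\frac{4L}{\delta}\cdot\frac{2^{i-I}}\ell.\tag{7}$$

*Winner.* We claim that $\mathbb E[g_b\mathbf 1\{a\text{ wins}\}]\le0$. If $b$ precedes $a$ in $S$, the event involves $b$ only through its failure to pass, and $\mathbb E[g_b\mathbf 1\{b\text{ fails}\}]=\mathbb Eg_b-e_b\le0$. Every other $b$ is independent of the event and has $\mathbb Eg_b\le0$. This proves the claim, so $\mathbb E[(\mu_a-\mu_b)\mathbf 1\{a\text{ wins}\}]\ge G_a$.

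The starting step is independent of the test results, so this role always contributes a nonnegative amount. For $i\ge2$, tests started by block $i-2$ are complete. By (4), the contribution is then at least

$$kG_a2^{i-2-I}\ge\frac{18k\delta}K2^{i-I}.\tag{8}$$

*Seed.* By Lemma 3.1, the contribution is at least $2^{-I}/\varepsilon$.

For $i\le1$, the loss in (7) is at most $(8L/\delta)2^{-I}$, which the seed covers by (3). For $i\ge2$, use $\ell\ge KL/(k\delta^2)$. The loss is then at most $(4k\delta/K)2^{i-I}$, which (8) covers. This proves (6). ∎

## B Regret Bounds

### B.1 Proof of Theorem 4.1

The team's policy is optimal, so any feasible team policy bounds the residents' regret.

*The case $m<4p$.* The algorithm MOSS [1] has expected regret $O(\sqrt{Kh})$ over $h$ steps on every instance with rewards in $[0,1]$. The team can simulate it with $h=pT$ by the buffering of Lemma A.1, storing $p$ rewards per step.

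If MOSS pulls arm $b$ a total of $N_b$ times, the full simulation pulls it $\lceil N_b/p\rceil$ times. The simulation lasts at least $T$ steps, and the team plays the first $T$. Its regret is $O(\sqrt{KT/p}+K)$, which suffices because $m_{\rm eff}<4p$. Visitors see the whole record and do at least as well.

*Residents, when $m\ge4p$.* Consider the following team policy. It never stops and accepts every offer. If $x\ge288\delta$ but the second condition of (2) fails, it runs an optimal lone policy of length $\tau$ right after the survey. At all other steps outside a job, it pulls the published leader.

Let $Q_j$ be the posterior at the start of stage $j$, and let $\gamma_j=\mathbb E\,\Gamma(Q_j)$ under this policy. Fix a stage and write $\delta=\delta_j$.

The leader of $P$ has been surveyed. Let $\hat\mu$ be its survey average. By Hoeffding's inequality, the probability that any survey in the stage errs by more than $\delta$ is at most $2K\varepsilon^2\le\delta$. Moreover,

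$$\mathbb E_P(g_1)_+=\tfrac12\mathbb E_P|\mu_1-\Phi|\le\mathbb E_P|\mu_1-\hat\mu|.$$

Averaging over the survey gives $\mathbb E(g_1)_+\le2\delta$.

Next, conditionally on the record after the survey,

$$\mathbb E\,\Phi(Q_{j+1})\ge\Phi+x/144-2\delta.\tag{9}$$

This follows from (1) in each of three cases.

- If $x<288\delta$, use arm $1$.
- If there is an offer, use the winner, or arm $1$ if there is none. This has mean $\Phi+G\ge\Phi+x/4$.
- Otherwise, some pull of the lone policy has mean at least $\Phi+x/144$.

Lemma C.1(iii) gives $x\ge(\Gamma(P)-\mathbb E_P(g_1)_+-2\delta)/2$. Substituting in (9) and using $\mathbb E\,\Gamma(P)\le\gamma_j$, we get

$$\gamma_{j+1}\le(1-1/288)\gamma_j+3\delta_j.$$

By induction, $\gamma_j\le1728\delta_j$. The regret in stage $j$ is at most $H_j\gamma_j+\delta_jn_j+2=O(H_j\delta_j)$.

Suppose stages $0,\dots,J-1$ are run. The lengths $H_j$ grow geometrically and satisfy $H_{j+1}\le2H_j$. Since stage $J$ does not fit, $T=O(H_J)$. If $J=0$, then $T=O(KL^3)$ and the theorem is trivial.

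Otherwise $H_J\le T$. This gives $J=O(L)$ and $1/\delta_J\le\sqrt{T/(L^3\kappa)}$. The steps after the last stage cost at most $T\gamma_J=O(H_J\delta_J)$. The total regret is thus

$$O\Big(\sum_{j\le J}H_j\delta_j\Big)=O\big(L^3\kappa/\delta_J+KL^4\big)=O\big(\sqrt{L^3\kappa T}+KL^4\big).$$

*Visitors, when $m\ge4p$.* Now let $Q_j$ refer to equilibrium play, and let $\rho_j$ be resident 1's regret in stage $j$. Her pulls in that stage are in the record that defines $Q_{j+1}$. By (1), $H_j\,\mathbb E\,\Gamma(Q_{j+1})\le\rho_j$.

A visitor in stage $j+1$ best responds and could pull the leader of $Q_{j+1}$. Her seat's regret in that stage is therefore at most $2\rho_j$. After the last stage, visitors see the whole record and do at least as well as resident 1. Each visitor seat thus has regret at most $H_0+2\operatorname{Regret}_1$, and $H_0=O(KL^3)$. ∎

### B.2 Proof of Theorem 4.2

Let $q=1/(20K)$, and let $\Delta\le1/8$ be chosen below. Arm $1$ has mean $1/2$. Each other arm is independently *good* with probability $q$, with mean $1/2+\Delta$. Otherwise it is *bad*, with mean $1/2-\Delta$. Some arm is good with probability at least $0.9(K-1)q$. The expected regret of one pull is therefore at least

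$$\Delta\big(0.9(K-1)q-\Pr[\text{the arm is good}]+\Pr[\text{the arm is bad}]\big).\tag{10}$$

Fix $a\ne1$. Let $\Pr^+$ and $\Pr^-$ be the laws of the whole play, given that $a$ is good or bad. Order the pulls by time and then by seat. The log-likelihood ratio $\Lambda$ of $\Pr^+$ to $\Pr^-$ changes only at pulls of $a$, and then by $\pm\lambda$, where

$$\lambda=\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta.$$

**Case 1: $p\ge m/K$.** Here $m_{\rm eff}=m$, and the standard information argument applies. Take $\Delta=\frac18\sqrt{K/(mT)}$. Let $u^\pm$ be the expected total number of pulls of $a$ under $\Pr^\pm$.

One pull has relative entropy $2\Delta\lambda\le10\Delta^2$. By Pinsker's inequality,

$$u^+\le u^-+mT\min\{1,\Delta\sqrt{5u^-}\}.$$

Sum (10) over all pulls. Arm $a$ contributes $\Delta$ times

$$0.9qmT-qu^++(1-q)u^-\ \ge\ 0.9qmT+(1-2q)u^--qmT\min\{1,\Delta\sqrt{5u^-}\}.$$

If $\Delta\sqrt{5u^-}\le1/2$, this is at least $0.4qmT$. Otherwise $u^->1/(20\Delta^2)=64qmT$, and the same bound holds. Since $0.4(K-1)q\ge1/100$, the average regret is at least $T\Delta/100$, as required.

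**Case 2: $p<m/K$.** Take

$$\Delta=\frac1{40\sqrt T}\Big(\frac K{pm}\Big)^{1/4}.$$

Let $\mathcal A_t$ be the event that $\Lambda$ has reached $1$ before step $t$, and let $\alpha_t=\Pr^-[\mathcal A_t]$. Changing measure at the first crossing gives $\Pr^+[\mathcal A_t]\le e^{1+\lambda}\alpha_t\le6\alpha_t$.

Let $\mathcal V$ be the event that a given visitor pulls $a$ at step $t$. She could pull arm $1$ on this event instead, so $(1-q)\Pr^-[\mathcal V]\le q\Pr^+[\mathcal V]$. In particular, $\Pr^-[\mathcal V]\le2q\Pr^+[\mathcal V]$. Outside $\mathcal A_t$ the likelihood ratio is at most $e$, so

$$\Pr{}^+[\mathcal V]\le6\alpha_t+e\Pr{}^-[\mathcal V]\le6\alpha_t+\tfrac12\Pr{}^+[\mathcal V].$$

Consequently,

$$\Pr{}^+[\mathcal V]\le12\alpha_t,\qquad \Pr{}^-[\mathcal V]\le24q\alpha_t.\tag{11}$$

Under $\Pr^-$ the increments of $\Lambda$ have nonpositive mean. Centering them gives $\Lambda\le Y^{\rm res}+Y^{\rm vis}$, where the two martingales collect the residents' and the visitors' pulls. On $\mathcal A_t$, one of them reaches $1/2$ before step $t$.

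The residents make $pT$ pulls. By the maximal Azuma–Hoeffding inequality, $Y^{\rm res}$ reaches $1/2$ with probability at most $\exp(-1/(200pT\Delta^2))$.

By Kolmogorov's inequality, $Y^{\rm vis}$ reaches $1/2$ before step $t$ with probability at most $4\lambda^2$ times the expected number of earlier visitor pulls of $a$. Using (11),

$$\alpha_t\le\exp\Big(-\frac1{200pT\Delta^2}\Big)+2400\,qm\Delta^2\sum_{s<t}\alpha_s.$$

Put $r=\sqrt{m/(Kp)}>1$. Induction on $t$ gives

$$\alpha_t\le\exp\Big(2400\,qm\Delta^2T-\frac1{200pT\Delta^2}\Big)=e^{0.075r-8r}<\frac1{24}.$$

By (11), $\Pr^+[\mathcal V]\le1/2$. This holds for every $a\ne1$, so a visitor pulls a good arm with probability at most $(K-1)q/2$. By (10), her regret is at least $\Delta/100$. More than half the seats hold visitors, so the average regret is at least

$$\frac{T\Delta}{200}=\frac1{8000}\sqrt{KT/m_{\rm eff}}.\qquad∎$$

## C Auxiliary Lemmas

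**Lemma C.1.** *The tests satisfy the following.*

*(i) Given $\theta_a$, with probability at least $1-\varepsilon$ both $\hat g_a\le g_a+\delta$ and $g_a\le(\hat g_a)_++\delta$.*

*(ii) If the test of $a$ uses $U_a$ pulls, then $\mathbb E_P[(-g_a)_+U_a]\le4L/\delta$.*

*(iii) $\Gamma(P)\le\mathbb E_P(g_1)_++2x+2\delta$.*

*(iv) If $x\ge288\delta$, then (4) holds. In particular, $S$ is nonempty.*

*Proof.* (i) Draw all $N$ rewards in advance. Their average is more than $\delta$ from $\mu_a$ with probability at most $2\varepsilon^2$. If $g_a\ge\delta$, Hoeffding's lemma shows that $\exp(-8\delta\sum(r-\Phi))$ is a supermartingale. The test is then abandoned with probability at most $e^{-8L}$. Outside these events both inequalities hold, and $2\varepsilon^2+\varepsilon^8\le\varepsilon$.

(ii) Let $\nu$ be the first index at which the running sum is below $-L/\delta$, capped at $N$. Batches end at powers of two, so $U_a\le2\nu$. For $g_a<0$, Wald's identity gives $-g_a\,\mathbb E[\nu\mid\theta_a]\le L/\delta+1\le2L/\delta$.

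(iii) We have $\max_{a\ne1}(\hat g_a)_+\le x+\sum_{a\ne1}(\hat g_a-x)_+$, and the right side has mean $2x$. By (i) and (3),

$$\mathbb E_P\max_{a\ne1}(g_a)_+\le2x+\delta+K\varepsilon\le2x+2\delta.$$

The claim follows because $\Gamma(P)=\mathbb E_P\max_ag_a$.

(iv) Write $\hat e_a=\mathbb E_P[\hat g_a\mathbf 1\{a\text{ passes}\}]$. Let $w$ be the probability that no arm of $S$ passes, so $w\le w_a$ for all $a$. An arm $a\ne1$ outside $S$ satisfies

$$w\,\mathbb E_P(\hat g_a-x)_+\le w_a\hat e_a<x/(2K).$$

Also $\sum_{a\in S}w_a\Pr[a\text{ passes}]=1-w$. Therefore

$$\sum_{a\in S}w_a\hat e_a\ge x(1-w)+w\sum_{a\in S}\mathbb E_P(\hat g_a-x)_+\ge x(1-w)+wx-\frac x2=\frac x2.$$

If $a$ passes and the inequalities of (i) hold, then $g_a\ge\hat g_a-\delta\ge\frac23\hat g_a$. Hence $e_a\ge\frac23\hat e_a-2\varepsilon$. For $a\in S$ we have $\hat e_a\ge x/(2K)\ge12\varepsilon$, so $e_a\ge\hat e_a/2$. It follows that $e_a\ge G_a\ge x/(4K)\ge72\delta/K$ and $G\ge x/4$. ∎

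**Lemma C.2.** *If $m\ge4p$ and $1/T\le\delta\le1$, lines 1–4 of Algorithm 1 take $O(L^3(\kappa/\delta^2+K/\delta))$ steps.*

*Proof.* They take at most $K\lceil N/k\rceil+n+\tau+(I+2)\ell$ steps. Since $k\ge m/4$ and $K/m\le\kappa$, the first three terms are within the bound.

For the last term, $\ell=O(KL/(m\delta^2)+L)$ and $I+2=O(L+L^2/(pn\delta^2))$. Using $n\delta^2\ge\max\{\kappa,4L\delta\}$,

$$(I+2)\ell=O\Big(\frac{KL^2}{m\delta^2}+\frac{KL^3}{pm\kappa\delta^2}+L^2+\frac{L^2}\delta\Big).$$

This is within the bound because $K/(pm)\le\kappa^2$. ∎
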